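\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rev}{rev}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Balanced Hierarchical Clustering on Massive Datasets\\ in $O(\log\log n)$ Rounds with Sublinear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical clustering describes a dataset at every resolution at once. On massive data, one wants a hierarchy that is provably good, has balanced clusters, and is computed in few parallel rounds. Hajiaghayi and Knittel's Matching Affinity Clustering approximates Moseley and Wang's \emph{revenue} within $1/3-\epsilon$ when $n$ is a power of two and within $1/9-\epsilon$ in general. It uses $\Omega(\log n)$ MPC rounds and $\Ot(n)$ machine space. The best ratio we know of in the literature, even for sequential algorithms, is $0.585$.

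We introduce \emph{Residual Hyperplane Clustering}. For every $n$, it returns a balanced $(0.64-\epsilon)$-approximation in $O(\log\log n)$ rounds with $O(n^\delta)$ machine space, for any constant $\delta>0$. Under the one-versus-two-cycles conjecture, this round complexity is optimal for every constant ratio above $1/3$. Our main tool is an $O(\log\log n)$-round solver for smooth semidefinite programs over unit vectors.
\end{abstract}

\section{Introduction}

A flat clustering commits to a number of clusters in advance. A hierarchical clustering instead arranges the data as the leaves of a binary tree, so that each internal node is a cluster and each level is a clustering. The input is a graph whose edge weights measure similarity. Hajiaghayi and Knittel~\cite{hk} proposed four qualities by which to judge algorithms for this task. One is empirical performance, which we do not study. The other three are the subject of this paper.

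\begin{enumerate}
\item \textbf{Theoretical guarantees.} We measure a tree by its revenue~\cite{mw}, the complement of Dasgupta's cost~\cite{dasgupta}. A random tree earns $1/3$ of the optimum in expectation without reading the input, so the ratios of interest are those above $1/3$.

\item \textbf{Balance.} Clusters on the same level should have similar sizes. We require that their sizes differ by at most one.

\item \textbf{Scalability.} We work in the MPC model, where the main costs are the number of rounds and the space per machine. With $\Ot(n)$ space, a sparse graph fits on a single machine. We therefore aim for space $O(n^\delta)$, where $\delta>0$ is an arbitrarily small constant.
\end{enumerate}

\subsection{Related Work}

Average Linkage is a $1/3$-approximation for revenue~\cite{mw}. Semidefinite programming (SDP) raised the ratio to $0.3364$~\cite{ccn} and then $0.4246$~\cite{bisect}. Alon, Azar and Vainstein~\cite{aav} reached $0.585$ by taking one approximate Max-Uncut Bisection and splitting at random below it. This is still the best ratio listed in the recent account~\cite{sd}. These SDP algorithms are sequential.

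The closest distributed result is Theorem 1 of~\cite{hk}. For fixed $\epsilon$ and with $\Ot(n)$ machine space, it gives ratio $1/3-\epsilon$ in $O(\log n\log\log n)$ rounds when $n$ is a power of two. For general $n$ it gives ratio $1/9-\epsilon$ in $O(\log(nW)\log\log n)$ rounds, where $W$ is the largest weight, and cluster sizes may differ by a factor of two. Agarwal et al.~\cite{aklp} use sparsification to optimize Dasgupta's cost with near-linear machine space. Dhulipala et al.~\cite{parhac} approximate Average Linkage in polylogarithmic depth. Braverman et al.~\cite{oracle} obtain nearly optimal revenue in polylogarithmically many rounds, given an oracle that answers queries about the optimal tree.

With $O(n^\delta)$ space, Assadi, Sun and Weinstein~\cite{asw} find the components of a union of expanders in $O(\log\log n)$ rounds. We make no assumption on the graph. SDPs with diagonal constraints can be approximated in nearly linear sequential time~\cite{lp}, and local algorithms for them have been analyzed on random graphs~\cite{fm}. We know of no earlier solver for worst-case inputs that takes $o(\log n)$ rounds with $O(n^\delta)$ space.

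\subsection{Our contributions}

Our main result improves the \textbf{approximation}, the \textbf{balance}, the \textbf{rounds} and the \textbf{machine space} of~\cite[Theorem 1]{hk} together. Its ratio also exceeds the sequential $0.585$.

\begin{theorem}\label{thm:main}
Fix $\epsilon,\delta>0$. On a graph with $n$ vertices, $m$ edges and nonnegative similarity weights, Residual Hyperplane Clustering returns a balanced hierarchy that is a $(0.64-\epsilon)$-approximation for revenue (whp). It uses polynomial local computation and can be run:
\begin{itemize}
\item in $O(\log\log n)$ rounds with $O(n^\delta)$ machine space and $O(m+n^{1+\delta})$ total space,
\item in $O(\log n/\log\log n)$ rounds with $O(n^\delta)$ machine space and $O(m)+\Ot(n)$ total space,
\item or in $O(1)$ rounds with $\Ot(n)$ machine space and $O(m)+\Ot(n)$ total space.
\end{itemize}
\end{theorem}

No algorithm that outputs balanced hierarchies can guarantee a constant above $2/3$ (Section~\ref{sec:opt}). We also show that the first round bound is \textbf{conditionally optimal}.

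\begin{theorem}\label{thm:lower}
Assume the one-versus-two-cycles conjecture, and fix $\epsilon>0$ and $\delta\in(0,1)$. No MPC algorithm with $O(n^\delta)$ machine space and polynomial total space achieves a $(1/3+\epsilon)$-approximation for revenue whp in $o(\log\log n)$ rounds. This holds on unweighted graphs of bounded degree, even if the hierarchy may be unbalanced.
\end{theorem}

The algorithm relies on an SDP solver, Theorem~\ref{thm:sdp} in Section~\ref{sec:sdp}. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:lower} gives the lower bound. Proofs not given in those sections are in the Appendix.

\section{Background}

\subsection{Preliminaries}

Hidden constants may depend on $\epsilon$, $\delta$ and the other accuracy parameters, all of which are fixed, and $n$ is sufficiently large. An event holds \emph{whp} if it fails with probability $O(1/n)$. We write $\avg$ for a uniform average and $t_+=\max(t,0)$. For matrices, $\ip AB=\tr(A^TB)$, $\|A\|$ is the operator norm, $\|A\|_F$ is the Frobenius norm, and $J$ is the all-ones matrix.

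\begin{definition}
The \textbf{balanced hierarchy} of an ordering of $V$ has levels $l=0,\dots,\lceil\log_2n\rceil$. The clusters on level $l$ are the nonempty intervals of positions $(\lfloor jn/2^l\rfloor,\lfloor(j+1)n/2^l\rfloor]$, for $0\le j<2^l$.
\end{definition}

\subsection{Optimization functions}\label{sec:opt}

Let $|T_{uv}|$ be the size of the smallest cluster of $T$ that contains $u$ and $v$. We scale revenue to lie in $[0,1]$.

\begin{definition}[\cite{mw}]
The \textbf{revenue} of $T$ on $G=(V,E,w)$ is
\[\rev_G(T)=\frac1{w(E)}\sum_{uv\in E}w(uv)\Big(1-\frac{|T_{uv}|}n\Big).\]
\end{definition}

Let $\mathrm{OPT}$ be the maximum revenue. The balanced hierarchy of a random ordering has expected revenue $(n-2)/(3n)$. Hence $\mathrm{OPT}\ge1/4$, and it suffices to control additive errors. On a star, every balanced hierarchy has revenue $\sum_{l\ge1}4^{-l}+o(1)=1/3+o(1)$, while removing one leaf at a time earns $1/2-o(1)$. This is the $2/3$ limit mentioned above.

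For $x\in\{\pm1\}^V$, let $p_G(x)$ be the fraction of the weight on edges $uv$ with $x_u=x_v$. Appendix~\ref{app:rev} recalls the short proof of the following lemma.

\begin{lemma}[Alon, Azar and Vainstein~\cite{aav}]\label{lem:aav}
There is $x^*\in\{\pm1\}^V$ with $|\sum_vx^*_v|\le1$ and $p_G(x^*)\ge\mathrm{OPT}$.
\end{lemma}

\subsection{Massively Parallel Computation (MPC)}

The edges start out distributed among the machines. In each round, a machine computes locally and then exchanges at most as many words as it can store. We treat a real number as one word. Sorting, searching and prefix sums take $O(1)$ rounds with $O(n^\delta)$ machine space~\cite{gsz}, and so do aggregation and copying values to the records that request them. An algorithm outputs a hierarchy by listing its clusters, either explicitly or as intervals of an ordering.

Let $1\le\tau\le c\log n$ be an integer, where $c>0$ is a sufficiently small constant. We call a computation \emph{$\tau$-efficient} if it uses
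\[O\big(\log(2\tau)+(\log n)/\tau\big)\text{ rounds},\qquad O(n^\delta)\text{ machine space},\qquad 2^{O(\tau)}\Ot(n)\text{ total space}.\]
Only Theorem~\ref{thm:lower} uses the following standard assumption (see~\cite{ns}).

\begin{conjecture}[One versus two cycles]
Let $\delta<1$ be a constant. No MPC algorithm with $O(n^\delta)$ machine space and polynomial total space distinguishes one $n$-cycle from two $n/2$-cycles whp in $o(\log n)$ rounds.
\end{conjecture}

\section{Solving a semidefinite program}\label{sec:sdp}

Let $\mathcal X$ be the set of Gram matrices of unit vectors, indexed by a set of size $\Ot(n)$. A \emph{list} is a multiset of at least $n$ and at most $\Ot(n)$ pairs $e=(u,v)$ of indices, where $u=v$ is allowed.

\begin{definition}
A convex function $f$ on $\mathcal X$ with $|f|=O(1)$ is \textbf{smooth} if there is a list with the following property. From constant-dimensional vectors for $X\in\mathcal X$, one can compute in $O(1)$ rounds and $\Ot(n)$ total space both $f(X)$ and numbers $g_e=O(1)$ such that, for all $X'\in\mathcal X$,
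\[f(X')=f(X)-\avg_eg_e(X'_e-X_e)+O\big(\max_e|X'_e-X_e|^2\big).\]
\end{definition}

\begin{theorem}\label{thm:sdp}
For smooth $f$ and constant $\zeta>0$, there is a $\tau$-efficient algorithm that whp finds unit vectors of constant dimension whose Gram matrix satisfies $f(X)\le\min_{\mathcal X}f+\zeta$.
\end{theorem}

The usual multiplicative-weights solvers perform logarithmically many matrix exponentiations in sequence, which is too slow for us. We use only a constant number of calls to the following weak solver.

\begin{lemma}\label{lem:weak}
Fix $d$ and $\epsilon\in(0,1)$, and let $n\le N\le\Ot(n)$. Let $B$ be a symmetric $N\times N$ matrix with at most $d$ nonzero entries per row and absolute row sums at most $1$. Suppose $\ip B{X^*}\ge\epsilon N$ for some $X^*\succeq0$ with unit diagonal. Then a $\tau$-efficient algorithm finds, with probability $\Omega(1)$, a vector $z\in[-1,1]^N$ with $z^TBz=\Omega(N)$.
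\end{lemma}

Plain power iteration does not prove this, because it may concentrate on a few coordinates. We instead switch off each coordinate once it has accumulated unit mass. The resulting process is local and lasts $O(\log n)$ steps. We run $\tau$ steps at a time by collecting neighborhoods, as in~\cite{gu}.

The next lemma removes the degree bound. It replaces each index by an expander, a standard device that was used in MPC by~\cite{asw}.

\begin{lemma}\label{lem:list}
Fix $\epsilon\in(0,1)$. Suppose a list has coefficients $|g_e|\le1$, and $\avg_eg_eX^*_e\ge\epsilon$ for some $X^*\in\mathcal X$. Then a $\tau$-efficient algorithm finds, with probability $\Omega(1)$, numbers $z_v\in[-1,1]$ with $\avg_{e=(u,v)}g_ez_uz_v=\Omega(1)$.
\end{lemma}

To obtain Theorem~\ref{thm:sdp}, we repeatedly append such a $z$ to the current vectors as a new coordinate. This is the rank-increasing step of low-rank SDP methods~\cite{boumal}. Because $z$ is bounded in every coordinate, each step makes constant progress.

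\section{Bounds on an SDP-based hierarchical clustering algorithm}\label{sec:alg}

\subsection{Residual Hyperplane Clustering}

We relax a bisection to unit vectors $y_0$ and $y_v$ for $v\in V$, with Gram matrix $X$. The \emph{bias} of $v$ is $b_v=X_{0v}$. When $|b_v|<1$, its \emph{residual} is the unit vector $r_v=(y_v-b_vy_0)/\sqrt{1-b_v^2}$. Put $\rho_{uv}=r_u\cdot r_v$. We call a pair $uv$ \emph{valid} if
\begin{equation}\label{eq:tri}
\Delta^{\sigma\sigma'}_{uv}:=1+\sigma b_u+\sigma'b_v+\sigma\sigma'X_{uv}\ge0\qquad\text{for all }\sigma,\sigma'\in\{\pm1\}.
\end{equation}

The algorithm has two constant parameters, a depth $L$ and an accuracy $\nu$. Below, $\Phi$ is the standard normal distribution function.

\begin{enumerate}
\item Sample a multiset $S$ of $\Theta(n\log n)$ edges, independently and in proportion to weight. Give each sampled edge weight one.
\item Compute vectors for $S$ by Lemma~\ref{lem:uncorr} below.
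\item With probability $0.94$, set $h_v=\Phi^{-1}((1+b_v)/2)$ for all $v$. Otherwise set $h_v=0$ for all $v$.
\item Draw independent standard Gaussian vectors $g_1,\dots,g_L$. Give $v$ an $L$-bit \emph{address}. Its first bit records whether $g_1\cdot r_v\le h_v$. For $l\ge2$, its $l$th bit records whether $g_l\cdot r_v\le0$.
\item Sort the vertices by address, break ties uniformly at random, and form the balanced hierarchy.
\item Run steps 2--5 independently $\Theta(\log n)$ times in parallel. Return the hierarchy with the largest revenue on $S$.
\end{enumerate}

The biased first cut is the rounding of Raghavendra and Tan~\cite{rt}. The gain over~\cite{aav} comes from reusing the residuals on the lower levels. The first cut loses against the relaxation only on edges with positively correlated residuals, and the later cuts tend to keep those same edges together.

\subsection{Revenue approximation}

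For the sorting step to be harmless, all addresses must be about equally common. This holds if most pairs of residuals are nearly orthogonal. In~\cite{rt,brs}, that property is obtained by conditioning in the Lasserre hierarchy. We obtain it from Theorem~\ref{thm:sdp}, using a potential argument in the style of Frieze and Kannan~\cite{fk}.

\begin{lemma}\label{lem:uncorr}
Fix $\nu\in(0,1)$, and let $x^*$ be as in Lemma~\ref{lem:aav}. Given $S$, a $\tau$-efficient algorithm finds with probability $\Omega(1)$ unit vectors with all $|b_v|<1$ such that:
\begin{enumerate}
\item[(a)] $\avg_{uv\in S}(1+X_{uv})/2\ge p_S(x^*)-O(\nu)$,
\item[(b)] all but an $O(\nu)$ fraction of the edges of $S$ are valid,
\item[(c)] $|\avg_vb_v|=O(\nu)$ and $\avg_{u,v\in V}|\rho_{uv}|=O(\nu)$.
\end{enumerate}
The constants in (a)--(c) are absolute. Each vector uses $O(1)$ shared coordinates and at most one coordinate of its own.
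\end{lemma}

Next we bound the revenue that a single edge would earn if addresses were infinitely long.

\begin{lemma}\label{lem:edge}
Let $uv$ be valid, and let $\pi_l(uv)$ be the probability that the first $l$ address bits of $u$ and $v$ agree. Then
\[\sum_{l\ge1}2^{-l}\pi_l(uv)\ge0.64\cdot\frac{1+X_{uv}}2.\]
\end{lemma}

Summing over the edges and accounting for the sorting step gives the following.

\begin{lemma}\label{lem:tree}
Given vectors that satisfy (a)--(c), steps 3--5 produce a hierarchy $T$ with
\[\E\rev_S(T)\ge0.64\,p_S(x^*)-2^{-L}-O(\nu^{1/3}),\]
where the hidden constant depends only on $L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $n!$ balanced hierarchies. By Hoeffding's inequality and a union bound, $O(\nu^{-2}n\log n)$ samples ensure whp that $|\rev_S(T)-\rev_G(T)|\le\nu$ for all of them, and that $p_S(x^*)\ge\mathrm{OPT}-\nu$. Fix such a sample.

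A random variable in $[0,1]$ is at least its mean minus $\nu$ with probability at least $\nu$. So by Lemmas~\ref{lem:uncorr} and~\ref{lem:tree}, each run has probability $\Omega(1)$ of reaching
\[\rev_S(T)\ge0.64\,\mathrm{OPT}-2^{-L}-O(\nu^{1/3}).\]
Whp some run reaches it, and then the output satisfies the same bound on $G$. Choose $L$ large and then $\nu$ small. Since $\mathrm{OPT}\ge1/4$, the ratio is at least $0.64-\epsilon$.

Step 1 takes $O(1)$ rounds and $O(m)+\Ot(n)$ total space, by prefix sums and searching. Step 2 is $\tau$-efficient, and the other steps take $O(1)$ rounds and $\Ot(n)$ total space. The first two bounds follow by taking $\tau=\lfloor c\log n\rfloor$ and $\tau=\lceil\log\log n\rceil$. For the third, send $S$ to one machine, which runs the rest sequentially with $\tau=1$.
\end{proof}

\section{Round lower bounds}\label{sec:lower}

The best of $O(\log n)$ random orderings gives ratio $1/3-\epsilon$ in $O(1)$ rounds. We show that any better constant ratio lets us follow $\Theta(\log n)$ pointers at once.

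\begin{lemma}\label{lem:power}
Fix $\epsilon>0$ and $\delta\in(0,1)$. Suppose that a $(1/3+\epsilon)$-approximation on unweighted graphs of bounded degree can be found whp in $o(\log\log n)$ rounds, with $O(n^\delta)$ machine space and polynomial total space. Then there are $\delta'<1$ and $\ell=\Theta(\log q)$ with the following property. For any permutation $\sigma$ of $q$ elements and any $j\le\ell$, one can compute $\sigma^j$ with probability $1-q^{-2}$ in $o(\log\log q)$ rounds, with $O(q^{\delta'})$ machine space and polynomial total space.
\end{lemma}

The reduction lays the distance layers of an expander along the pointers, following an idea of Ghaffari, Kuhn and Uitto~\cite{gku}. Their lower bounds apply to component-stable algorithms. We avoid that restriction by relabeling a symmetric instance at random, as Azarmehr et al.~\cite{mst} do for metric spanning trees.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
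Take an instance of the cycle problem. On its $q=2n$ directed edges define $\sigma(u,v)=(v,w)$, where $w$ is the neighbor of $v$ other than $u$. Then $\sigma^{n/2}$ is the identity exactly when there are two cycles.

Write $n/2$ in base $\ell$. Start with the identity $\pi$, and for each digit $j$, from the most significant one down, replace $\pi$ by $\pi^\ell\sigma^j$. This computes $\sigma^{n/2}$ with $O(\log n/\log\log n)$ compositions and uses of Lemma~\ref{lem:power}. The total is $o(\log n)$ rounds, contradicting the conjecture.
\end{proof}

\section{Conclusion}

Residual Hyperplane Clustering combines a $(0.64-\epsilon)$-approximation for revenue with balanced clusters and $O(n^\delta)$ machine space. Under the one-versus-two-cycles conjecture, the round complexity changes sharply at $1/3$. Constant ratios below $1/3$ take $O(1)$ rounds, while for those strictly between $1/3$ and $0.64$, $O(\log\log n)$ rounds suffice and $o(\log\log n)$ do not.

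Our hidden constants are large, and we make no claim about empirical performance. We leave open whether balanced hierarchies can efficiently reach ratio $2/3-\epsilon$, and whether $O(\log\log n)$ rounds suffice with near-linear total space on sparse graphs.

\appendix

\section{Distributed semidefinite programming}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Put $\beta=\epsilon/8$ and $A=I+\beta(B-\frac\epsilon4I)$. Since $\|B-\frac\epsilon4I\|\le5/4$, we have
\begin{equation}\label{eq:A}
A\succeq0,\qquad A^2\preceq(1-\beta\epsilon/4)I+2\beta B.
\end{equation}
Let $\mu=1+\beta\epsilon/4$, and choose $t_*=O(\log N)$ with $\mu^{2t_*}>2N^3$.

\emph{The process.} We define $N\times N$ matrices $U_t$, which are never stored. Start with $U_0=I/N$. The \emph{load} of $v$ at time $t$ is the sum of the squared norms of row $v$ in $U_0,\dots,U_t$. Suppose for now that each of these squared norms is estimated within a factor of $2$, and add up the estimates to get an estimated load.

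Let $V_t$ be the set of coordinates whose estimated load at time $t$ is below $1$, and let $\Pi_t$ project onto them. Then $V_0\supseteq V_1\supseteq\cdots$. Define
\[A_t=\Pi_tA\Pi_t,\qquad U_{t+1}=A_tU_t,\qquad Y_t=\Pi_tU_tU_t^T\Pi_t,\qquad Y=\sum_{t=0}^{t_*}Y_t.\]
The entry $Y_{vv}$ is the load of $v$ at the last time $t\le t_*$ with $v\in V_t$. Hence $Y_{vv}\le2$.

\emph{Many coordinates are switched off.} Let $D=[N]\setminus V_{t_*}$, and suppose $|D|\le\epsilon N/4$. Deleting the rows and columns in $D$ from $X^*$ lowers $\ip B{X^*}$ by at most $2|D|$. So some unit vector $x$ supported on $V_{t_*}$ has $x^TBx\ge\epsilon/2$, and hence $x^TAx\ge\mu$.

Consider any nonzero $w$ supported on $V_t$ with $w^TAw\ge\mu\|w\|^2$, and let $w'=A_tw$. Then $\|w'\|\ge\mu\|w\|$. Since $A_t\succeq0$, the sequence $w^TA_t^iw$ is log-convex in $i$, so
\[\frac{w'^TAw'}{\|w'\|^2}=\frac{w^TA_t^3w}{w^TA_t^2w}\ge\frac{w^TA_tw}{\|w\|^2}\ge\mu.\]
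Also, $w'$ is supported on $V_t\subseteq V_{t-1}$. We can therefore iterate backward in time from $x$, and obtain
\[x^TYx\ge\|U_{t_*}^Tx\|^2=N^{-2}\|A_0A_1\cdots A_{t_*-1}x\|^2\ge N^{-2}\mu^{2t_*}>2N.\]
This contradicts $\tr Y\le2N$. Thus $|D|>\epsilon N/4$. Every coordinate in $D$ has load at least $1/2$, so $\sum_{t\le t_*}\|U_t\|_F^2\ge\epsilon N/8$.

\emph{The value of $Y$.} By~\eqref{eq:A},
\[\|U_{t+1}\|_F^2\le\ip{A^2}{Y_t}\le(1-\beta\epsilon/4)\|U_t\|_F^2+2\beta\ip B{Y_t}.\]
Summing over $t\le t_*$ and using $\|U_0\|_F^2=1/N$ gives
\[\ip BY\ge\frac\epsilon8\sum_{t\le t_*}\|U_t\|_F^2-\frac1{2\beta N}\ge\frac{\epsilon^2N}{100}.\]

\emph{Rounding.} We truncate a Gaussian, as in~\cite{cw}. Let $g_0,\dots,g_{t_*}$ be standard Gaussian vectors, independent of each other and of the estimates. Then $\xi=\sum_t\Pi_tU_tg_t$ has covariance $Y$. Obtain $\hat\xi$ by clipping its entries to $[-K,K]$, where $K=2000/\epsilon^2$. We have $\E\|\xi\|^2\le2N$ and $\E\|\xi-\hat\xi\|^2\le\sum_v\E\xi_v^4/K^2\le12N/K^2$. Therefore
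\[\E|\xi^TB\xi-\hat\xi^TB\hat\xi|\le2\,\E\big[\|\xi\|\,\|\xi-\hat\xi\|\big]\le10N/K.\]
So $z=\hat\xi/K$ satisfies $\E z^TBz\ge\epsilon^2N/(200K^2)$. Since always $z^TBz\le N$, half of this bound is reached with probability $\Omega(1)$.

\emph{The estimates.} Divide time into phases of $\tau$ steps. Give phase $i$ its own $N\times k$ matrix $G_i$ of independent $N(0,1/k)$ entries, where $k=\Theta((d+1)^\tau+\log N)$. During phase $i$, estimate the squared row norms of $U_t$ by those of $U_tG_i$.

If the phase starts at time $t_0$, then $U_{t_0}$ depends only on the matrices of earlier phases. Consider the graph of nonzero entries of $B$. Whichever coordinates are switched off during the phase, row $v$ of $U_t$ lies in the span of the rows of $U_{t_0}$ within distance $\tau$ of $v$. This subspace has dimension at most $(d+1)^\tau$ and is independent of $G_i$.

A Gaussian matrix with $O(r+\log N)$ columns preserves all squared norms in a fixed $r$-dimensional subspace within a factor of $2$, with probability $1-N^{-3}$~\cite{woodruff}. A union bound over coordinates and phases shows that all estimates are accurate whp.

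\emph{Implementation.} The state of $v$ at time $t$ consists of its rows in all the products $U_tG_i$ and $U_tg_s$, its estimated load, and its partial sum of $\xi$. This is $2^{O(\tau)}\operatorname{polylog}n$ words. It is determined by the states of $v$ and its neighbors at time $t-1$.

We collect the ball of radius $\tau$ around every coordinate once, by $O(\log(2\tau))$ doubling steps. At the start of each phase, every $v$ fetches the states in its ball in $O(1)$ rounds, and computes its own state $\tau$ steps later. This takes $2^{O(\tau)}\operatorname{polylog}n$ words per coordinate, which is $O(n^\delta)$ when $c$ is small. There are $O((\log n)/\tau)$ phases.
\end{proof}

We need expanders of every size.

\begin{lemma}\label{lem:exp}
For fixed $\eta>0$ and every $k$, there is a symmetric stochastic $k\times k$ matrix $H$ with $O(1)$ nonzero entries per row and $\|H-J/k\|\le\eta$. Each row can be computed locally from $k$ and its index.
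\end{lemma}

\begin{proof}
The Margulis--Gabber--Galil graph on $\lceil\sqrt k\rceil^2\le4k$ vertices has degree $8$, edge expansion $\Omega(1)$, and neighbors given by arithmetic formulas~\cite{hlw}. Identify vertices whose indices agree modulo $k$, and add loops to make the result regular. The degree stays bounded. The edge expansion stays $\Omega(1)$, because neither side of a cut shrinks when we take preimages. By Cheeger's inequality, a constant power of the lazy random walk is a suitable $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
For each pair $e=(u,v)$ create two coordinates, one owned by $u$ and one by $v$. Let $N$ be the number of coordinates. Let $B_0$ be the symmetric matrix that joins the two coordinates of each $e$ with weight $g_e$.

Let $P$ be the projection that averages over the coordinates of each owner. Replace each block of $P$ by the matrix of Lemma~\ref{lem:exp} with $\eta=\epsilon/4$, and call the result $\tilde P$. Then $\tilde PP=P$. Set
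\[B=\tfrac12\big(\tilde PB_0\tilde P-\tfrac\epsilon2I\big).\]
This matrix has $O(1)$ nonzero entries per row and absolute row sums at most $1$. It can be built in $O(1)$ rounds.

Give each coordinate its owner's vector from $X^*$. The resulting Gram matrix $\bar X$ satisfies $\tilde P\bar X\tilde P=\bar X$, so $\ip B{\bar X}\ge\epsilon N/4$. Lemma~\ref{lem:weak} now gives $z$ with $z^TBz=\Omega(N)$. Since $\|\tilde PB_0\tilde P-PB_0P\|\le\epsilon/2$,
\[(Pz)^TB_0(Pz)\ge2z^TBz=\Omega(N).\]
Return, for each owner, the common value of $Pz$ on its coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Start with all vectors equal to $1\in\mathbb R$. Suppose the current matrix has $f(X)>f(X^*)+\zeta$, where $X^*$ is a minimizer. By convexity, $\avg_eg_e(X^*_e-X_e)\ge\zeta$.

Form a new list. For each $e=(u,v)$, it contains $e$ with coefficient $g_e$, and it contains $(u,u)$ and $(v,v)$, each with coefficient $-g_eX_e/2$. Its average on $X^*$ is at least $\zeta/3$. After scaling, Lemma~\ref{lem:list} gives with probability $\Omega(1)$ numbers $z_v\in[-1,1]$ with
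\[\avg_eg_e\big(z_uz_v-\tfrac12X_e(z_u^2+z_v^2)\big)\ge c_0,\]
where $c_0>0$ is a constant. Replace each vector $y_v$ by the unit vector $(y_v,\sqrt\gamma z_v)/\sqrt{1+\gamma z_v^2}$. The new entries are
\[X'_e=X_e+\gamma\big(z_uz_v-\tfrac12X_e(z_u^2+z_v^2)\big)+O(\gamma^2).\]
Hence $f$ drops by at least $c_0\gamma-O(\gamma^2)$, which is a positive constant for a suitable constant $\gamma$.

Since $f$ is bounded, after $O(1)$ steps some iterate is within $\zeta$ of the minimum with probability $\Omega(1)$. Make $O(\log n)$ independent runs in parallel and keep the best iterate.
\end{proof}

\section{Revenue approximation}\label{app:rev}

\begin{proof}[Proof of Lemma~\ref{lem:aav}]
Order the leaves of an optimal binary tree $T$ by swapping the children of each node independently with probability $1/2$. Each other leaf of the smallest cluster containing $u$ and $v$ lies between them with probability $1/2$. So their expected distance is $|T_{uv}|/2$.

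Close the ordering into a cycle, and set $x_v=1$ exactly on a random arc of $\lfloor n/2\rfloor$ positions. Two positions at distance $y$ are separated with probability at most $2y/n$. Thus $\Pr[x_u=x_v]\ge1-|T_{uv}|/n$, and $\E p_G(x)\ge\mathrm{OPT}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uncorr}]
Let $\eta=\nu^8$. Choose $p_*$ at random among the multiples of $\eta$ in $[0,1]$. With probability $\Omega(1)$ we have $p_S(x^*)-\eta\le p_*\le p_S(x^*)$, and we assume this. Define
\[\Psi(X)=\Big(p_*-\avg_{uv\in S}\frac{1+X_{uv}}2\Big)_+^2+\Big(|\avg_vb_v|-\frac1n\Big)_+^2+\avg_{uv\in S}\sum_{\sigma,\sigma'}\big(-\Delta_{uv}^{\sigma\sigma'}\big)_+^2.\]
This function is convex. It vanishes at the matrix $X^*$ given by $y_v=x_v^*y_0$.

We maintain an estimate $a\in[-1,1]^V$ of $x^*$, starting from $a=0$. Let $C=C(X)$ be the Gram matrix of the vectors $y_v-a_vy_0$:
\[C_{uv}=X_{uv}-a_ub_v-a_vb_u+a_ua_v.\]
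It is affine in $X$, its entries are at most $4$ in absolute value, and $C^*:=C(X^*)=(x^*-a)(x^*-a)^T$. Take $H$ from Lemma~\ref{lem:exp} with $k=n$, and write
\[[C,C']=\avg_{u,v}C_{uv}C'_{uv},\qquad[C,C']_H=\frac1n\sum_{u,v}H_{uv}C_{uv}C'_{uv}.\]
The entrywise product of two such Gram matrices is positive semidefinite, with trace at most $16n$. Hence these two quantities differ by at most $16\eta$, and $[C,C']\ge0$.

Let $f_a(X)=\Psi(X)+[C,C]_H$. This function is smooth. Indeed, it is built from functions with Lipschitz derivatives and from averages over $S$, over $V$, and over the $\Theta(n)$ nonzero entries of $H$. To form its list, take the entries of $X$ that occur in these averages, and repeat those from the last two $\Theta(\log n)$ times. All coefficients $g_e$ are then $O(1)$.

\emph{The iteration.} Use Theorem~\ref{thm:sdp} to find $X$ that minimizes $f_a$ within $\eta^2$. If $f_a(X)\le51\eta$, stop. Otherwise choose a random vertex $u$ and a random sign $\sigma$. For every $v$, replace $a_v$ by $a_v+\sigma\eta C_{uv}/64$, clipped to $[-1,1]$, and repeat. Abandon the run if more than $256/\eta^2$ updates are needed.

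To analyze an update, compare $X$ with $(1-\eta)X+\eta X^*$. Convexity of $\Psi$ and expansion of the quadratic term give
\[f_a(X)-\eta^2\le(1-\eta)f_a(X)+2\eta\,|[C,C^*]_H|+16\eta^2.\]
So $f_a(X)\le2[C,C^*]+49\eta$. If we did not stop, then $[C,C^*]>\eta$.

Put $D_u=\avg_vC_{uv}(x^*_v-a_v)$. Then $|D_u|\le8$ and $\avg_u|D_u|>\eta/2$. So $\sigma D_u\ge\eta/4$ with probability at least $\eta/64$. In that event the potential $\avg_v(x_v^*-a_v)^2$ drops by at least
\[2\cdot\frac\eta{64}\cdot\frac\eta4-16\Big(\frac\eta{64}\Big)^2=\frac{\eta^2}{256},\]
since clipping can only lower it. The potential starts at $1$. Thus the iteration stops within the allowed number of updates with probability $\Omega(1)$.

\emph{The output.} When we stop, $\Psi(X)\le51\eta$ and $[C,C]\le67\eta$. The matrix $\Sigma_{uv}=X_{uv}-b_ub_v$ is positive semidefinite, and $C=\Sigma+(b-a)(b-a)^T$. Therefore $[\Sigma,\Sigma]\le[C,C]$, and $\avg_{u,v}|\Sigma_{uv}|=O(\nu^4)$. Moreover, all but an $O(\nu^4)$ fraction of the edges of $S$ have all four $\Delta_{uv}^{\sigma\sigma'}\ge-\nu^2$.

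For each $v\in V$, multiply $y_v$ by $1-\nu$ and restore unit length with a new coordinate used only by $v$. This replaces $\Delta_{uv}^{\sigma\sigma'}$ by
\[(1-\nu)^2\Delta_{uv}^{\sigma\sigma'}+\nu(1-\nu)(2+\sigma b_u+\sigma'b_v)+\nu^2,\]
which proves (b). The new biases satisfy $1-b_v^2\ge\nu$, so $|\rho_{uv}|\le|\Sigma_{uv}|/\nu$ for $u\ne v$. Every entry of $X$ moves by $O(\nu)$. Together with the bound on $\Psi$, this proves (a) and (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Write
\[\rho=\rho_{uv},\qquad\varphi=\arcsin\rho,\qquad P=1+b_ub_v,\qquad s=\sqrt{(1-b_u^2)(1-b_v^2)}.\]
Then $1+X_{uv}=P+\rho s$, and
\begin{equation}\label{eq:id}
P^2-s^2=(b_u+b_v)^2,\qquad(2-P)^2-s^2=(b_u-b_v)^2.
\end{equation}
In particular $s\le P\le2-s$.

Let $h,k$ be the biased thresholds of $u,v$. Let $\kappa=\kappa_{hk}(\rho)$ be the covariance of the two biased first bits, viewed as $\pm1$ variables. The derivative of the bivariate normal distribution function with respect to the correlation is its density. Hence
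\begin{equation}\label{eq:cov}
\kappa=\frac2\pi\int_0^\rho I(x)\,dx,\qquad I(x)=\frac1{\sqrt{1-x^2}}\exp\Big(-\frac{h^2+k^2-2hkx}{2(1-x^2)}\Big).
\end{equation}
As a special case,
\begin{equation}\label{eq:diag}
\kappa_{hh}(x)=\frac2\pi\int_0^{\arcsin x}e^{-h^2/(1+\sin t)}\,dt,\qquad\kappa_{hh}(1)=1-b_u^2.
\end{equation}

Two unbiased bits agree with probability $p=1/2+\varphi/\pi$. So $\pi_1=0.94(P+\kappa)/2+0.06p$, and $\sum_l2^{-l}\pi_l=\pi_1/(2-p)$. The lemma is therefore equivalent to
\[F:=0.94(P+\kappa)+0.06+\frac{0.12}\pi\varphi-\Big(0.96-\frac{0.64}\pi\varphi\Big)(P+\rho s)\ge0.\]

\emph{Case 1: $\rho=-x<0$.} Put $a=\frac2\pi\arcsin x$ and $Z=P-xs\ge0$. The integrand in~\eqref{eq:diag} is nondecreasing, so $\kappa_{hh}(x)\le a(1-b_u^2)$. The Hermite expansion has the form $\kappa_{hk}(\rho)=\sum_{i\ge1}c_i(h)c_i(k)\rho^i$. By Cauchy--Schwarz,
\[|\kappa|\le\sqrt{\kappa_{hh}(x)\kappa_{kk}(x)}\le as.\]
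The odd power series of $\frac2\pi\arcsin x$ has nonnegative coefficients with sum $1$. With $\gamma=0.363<1-2/\pi$, this gives $a\le x-\gamma x(1-x^2)$.

By validity, $Z\ge|b_u+b_v|$. Squaring and using~\eqref{eq:id} yields $s(1-x^2)\ge2xZ$. Combined with $Z\le2-s(1+x)$, this yields $Z(1+x)\le2(1-x)$. Consequently
\[P+\kappa\ge Z(1+2\gamma x^2),\qquad1-a\ge(1-x)\big(1+\gamma x(1+x)\big)\ge\tfrac Z2\big(1+x+\gamma x(1+x)^2\big).\]
Substituting into $F=0.94(P+\kappa)+0.06(1-a)-(0.96+0.32a)Z$ gives
\[F\ge Z\,(0.01-0.163x+0.704x^2-0.106x^3).\]
For $x\le0.3$, the cubic is at least $0.01-0.163x+0.672x^2$, which has negative discriminant. For $x\ge0.3$, it is at least $x(0.598x-0.163)>0$.

\emph{Case 2: $\rho\ge0$.} We first bound $\kappa$ from below by a linear function of $s$. Put $E_u=e^{-h^2/2}$, $E_v=e^{-k^2/2}$ and $Q=E_uE_v$.

The integrand in~\eqref{eq:diag} equals $E_u^{1+\theta}$, where $\theta=(1-\sin t)/(1+\sin t)\in[0,1]$. By convexity it is at most $E_u(1-\theta(1-E_u))$. The mean of $\theta$ over $t\in[0,\pi/2]$ is $4/\pi-1>3/11$. Hence $1-b_u^2\le E_u(1-\frac3{11}(1-E_u))$, and likewise for $v$. For $c\in[0,1]$,
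\[\big(1-c(1-E_u)\big)\big(1-c(1-E_v)\big)\le1-c(1-Q).\]
So $s^2\le Q(8+3Q)/11$. Furthermore,
\[11(Q+0.455)^2-1.44^2\,Q(8+3Q)=4.7792Q^2-6.5788Q+2.277275\]
has negative discriminant. We conclude that
\begin{equation}\label{eq:Q}
Q\ge1.44s-0.455.
\end{equation}

For $0\le x<1$, the inequality $-2hk\le h^2+k^2$ gives $I(x)\ge Q^{1/(1-x)}/\sqrt{1-x^2}$. Also, $-\ln((1-x)\sqrt{1-x^2})\ge x+x^2$. By the weighted AM--GM inequality and $e^y\ge e^{0.1}(0.9+y)$,
\[I(x)+\tfrac23x\ge\Big(\frac{I(x)}{1-x}\Big)^{1-x}\Big(\frac23\Big)^x\ge Qe^{(1-\ln1.5)x-x^3}\ge Qe^{0.1}\big(0.9+(1-\ln1.5)x-x^3\big).\]
Integrate as in~\eqref{eq:cov}, round the coefficients down, and then apply~\eqref{eq:Q}:
\[0.94\kappa\ge\rho\,(1.44s-0.455)(0.595+0.196\rho-0.166\rho^3)-0.2\rho^2.\]
Now use $\varphi\ge\rho+\rho^3/6$, $0.12/\pi>0.0381$ and $0.64/\pi>0.2037$. We obtain $F\ge F_0+F_1P+F_2s$, where
\begin{align*}
F_0&=0.06-0.232625\rho-0.28918\rho^2+0.00635\rho^3+0.07553\rho^4,\\
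F_1&=-0.02+0.2037\rho+0.03395\rho^3,\\
F_2&=-0.1032\rho+0.48594\rho^2-0.20509\rho^4.
\end{align*}

By validity, $2-P-\rho s\ge|b_u-b_v|$. Squaring and using~\eqref{eq:id} yields $2\rho(2-P)\le s(1+\rho^2)$. Together with $s\le P\le2-s$, this places $(P,s)$ in the triangle with vertices $(2,0)$, $(1,1)$ and $(s_*,s_*)$, where $s_*=4\rho/(1+\rho)^2$. Our lower bound is affine in $(P,s)$, so it suffices to check these vertices.

At the first two vertices the bound is a quartic in $\rho$. Its coefficients in the basis $\binom4i\rho^i(1-\rho)^{4-i}$, for $i=0,\dots,4$, are at least
\[(0.02,\ 0.06,\ 0.05,\ 0.02,\ 0.05)\quad\text{and}\quad(0.04,\ 0.006,\ 0.006,\ 0.04,\ 0.01),\]
respectively. So both quartics are positive on $[0,1]$.

At the third vertex, the bound multiplied by $(1+\rho)^2$ equals
\[0.06-0.192625\rho-0.29243\rho^2+1.139125\rho^3-0.06515\rho^4-0.66295\rho^5+0.07553\rho^6.\]
Put $y=\rho-0.38$. Polynomial division writes this as $y^2R(\rho)+c_1y+c_0$, where $c_0>0.0006$, $|c_1|<0.0013$, and
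\[R(\rho)\ge0.40+0.81\rho-0.54\rho^2-0.61\rho^3\ge0.06\qquad(0\le\rho\le1).\]
The last inequality holds because the cubic is concave, with endpoint values $0.40$ and $0.06$. Since $0.0013^2<4\cdot0.06\cdot0.0006$, the bound is positive at this vertex too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Fix the outcome of step 3 and an address. A vertex $v$ receives this address with probability $2^{-L}(1\pm b_v)$ in the biased case, where the sign depends only on the address, and with probability $2^{-L}$ otherwise. By the Hermite expansion, the indicators of this event for $u$ and $v$ have covariance at most $|\rho_{uv}|$.

By (c), the fraction of vertices with this address has mean $2^{-L}+O(\nu)$ and variance $O(\nu)$. By Chebyshev's inequality, with probability $1-O(\nu^{1/3})$ all $2^L$ fractions are $2^{-L}+O(\nu^{1/3})$.

Condition on any assignment of addresses with this property. The positions occupied by the $j$th address differ from the $j$th cluster on level $L$ in $O(\nu^{1/3}n)$ places. Ties are broken at random, so each individual vertex misses the cluster named by its address with probability $O(\nu^{1/3})$.

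If neither $u$ nor $v$ misses and their first $l\le L$ bits agree, then the edge $uv$ earns at least $\sum_{i\le l}2^{-i}-1/n$. Hence
\[\E\rev_S(T)\ge\avg_{uv\in S}\sum_{l\le L}2^{-l}\pi_l(uv)-O(\nu^{1/3}).\]
Extending the sum to all $l$ changes it by at most $2^{-L}$. Now apply Lemma~\ref{lem:edge} to the valid edges, and use (a) and (b).
\end{proof}

\section{Round lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Choose $0<\gamma<\delta$ with $\delta':=(1+\gamma)\delta<1$. For a suitable constant $d$, the construction of~\cite{lps} gives a connected $d$-regular Cayley graph $H$ on $h=\Theta(q^\gamma)$ vertices whose second largest normalized eigenvalue is at most $\epsilon/4$. It fits on one machine.

Fix a vertex $o$ of $H$, and let $\ell=\lfloor\frac12\log_dh\rfloor$. Call $x$ \emph{far} if $\operatorname{dist}(o,x)\ge\ell$. All but $\sqrt h$ vertices are far. Put $\phi(x)=\min(\operatorname{dist}(o,x),j)$.

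\emph{The instance.} The graph $G$ has vertex set $[q]\times V(H)$, of size $N=qh$. For each $a\in[q]$ and each edge $xx'$ of $H$, join $(a,x)$ to $(\sigma^{\phi(x')-\phi(x)}(a),x')$. The exponent lies in $\{-1,0,1\}$, so $G$ can be built in $O(1)$ rounds. It consists of $q$ disjoint copies of $H$, namely the sets $\{(\sigma^{\phi(x)}(a),x):x\in V(H)\}$. For far $x$, the vertices $(a,o)$ and $(a',x)$ are in the same copy exactly when $a'=\sigma^j(a)$.

Rename the vertices by a uniformly random permutation, sort the edge list, run the approximation algorithm, and undo the renaming. For the resulting tree $T$, put $K_{uv}=1-|T_{uv}|/N$. The distribution of $K$ is invariant under every automorphism of $G$.

\emph{Pairs in different copies.} The number $NK_{uv}$ counts the vertices outside the smallest cluster containing $u$ and $v$. Among any three distinct vertices, at most one lies outside the smallest cluster containing the other two. So $\avg_{u,v}K_{uv}\le1/3+1/N$.

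Since $H$ is vertex-transitive, the automorphisms of $G$ act transitively on ordered pairs in different copies. These make up a $1-1/q$ fraction of all pairs, and $K$ is entrywise nonnegative. Thus every such pair has
\[\E K_{uv}\le1/3+o(1).\]

\emph{Pairs in the same copy.} For fixed $w$, the relation ``$w$ lies outside the smallest cluster containing $u$ and $v$'' is an equivalence relation on the other vertices. Its indicator matrix is positive semidefinite, and averaging over $w$ gives $K\succeq0$.

A tree in which every copy is a cluster has revenue at least $1-1/q$. So the average of $K$ over the edges has expectation at least $1/3+\epsilon-o(1)$. The normalized adjacency matrix of $H$ is at most $J/h+\frac\epsilon4I$ in the semidefinite order, and $K_{vv}\le1$. Hence the average of $K$ over ordered pairs in the same copy has expectation at least $1/3+3\epsilon/4-o(1)$.

By vertex-transitivity of $G$, the same bound holds when the first vertex is fixed to be $(a,o)$. Discarding the vertices that are not far costs $o(1)$. So for a uniformly random far $x$,
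\[\E K_{(a,o),(\sigma^j(a),x)}\ge1/3+3\epsilon/4-o(1).\]

\emph{Recovering $\sigma^j$.} Make $O(\epsilon^{-2}\log q)$ independent runs in parallel, each with its own random far $x$. For each pair $a,a'$, average $K_{(a,o),(a',x)}$ over the runs. These entries can be read from the lists of clusters in $O(1)$ rounds with polynomial total space.

By Hoeffding's inequality, with probability $1-q^{-2}$ the average exceeds $1/3+\epsilon/3$ for exactly the pairs with $a'=\sigma^j(a)$. The procedure takes $o(\log\log N)=o(\log\log q)$ rounds and $O(N^\delta)=O(q^{\delta'})$ machine space.
\end{proof}

\end{document}
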